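# Small Formulations for the Stable Set Polytopes of Distance Claw-Free and Claw-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the stable set polytope of a distance claw-free graph with $n$ nodes and $m$ edges has an extended formulation with $O(h)$ variables, constraints and nonzero coefficients, where $h=\min\{n+m,\ m/\log n+n^{3/2}\log n\}$. The formulation of Pulleyblank and Shepherd for these graphs can have size of order $n^4$. Our worst-case bound, $O(n^2/\log n)$, is best possible among formulations with polynomially bounded integer coefficients. Using the decomposition theorem of Faenza, Oriolo and Stauffer, we then obtain a formulation of size $O(256^k n+h)$ for every claw-free graph of tree-independence number $k$.

**Keywords:** *Stable set polytope, extended formulation, dynamic programming, claw-free graph, tree-independence number.*

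## 1 Introduction

Let $G=(V,E)$ be a graph with $n\ge 2$ nodes and $m$ edges. We write $\mathcal S(G)$ for the family of its stable sets, $\alpha(G)$ for their largest size, and $P(G)$ for the convex hull of their incidence vectors. An *extended formulation* of $P(G)$ is a linear system, in the variables $x_v$ $(v\in V)$ and possibly others, whose solution set projects onto $P(G)$. Its *size* is the total number of variables, constraints and nonzero coefficients.

A graph is *claw-free* if no node has three pairwise nonadjacent neighbours. Minty [12] showed that a stable set of maximum weight in such a graph can be found in polynomial time. Small formulations are another matter. Line graphs are claw-free, and Rothvoss [16] proved that formulations for matchings must in general be exponentially large.

Pulleyblank and Shepherd [15] found a subclass with formulations of polynomial size. Let $N_i(v)$ be the set of nodes at distance exactly $i$ from $v$. A claw-free graph is *distance claw-free* if no set $N_2(v)$ contains three pairwise nonadjacent nodes. Their formulation fixes a node $z$ and has a variable for every stable set in every $N_i(z)\cup N_{i+1}(z)$. There are $O(n^4)$ of these, and this order is attained by the $d$th power of a cycle of length $20d$. They also note that the method gives size $n^{O(k)}$ whenever all the sets $N_i(z)$ have stability number at most $k$.

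This last condition has since been relaxed. The *tree-independence number* of $G$ is the least $k$ such that $G$ has a tree decomposition whose bags have stability number at most $k$. The dynamic programs of Yolov [18] and of Dallard, Milanič and Štorgel [5] lead to formulations of size $n^{O(k)}$ for this parameter. For all claw-free graphs, Faenza, Oriolo and Stauffer gave a decomposition theorem [7] and formulations which are in general exponential [8].

Smaller bounds are known for special classes. Claw-free perfect graphs need only $O(n^3)$ inequalities [6]. For graphs with $\alpha\le2$, a bound of $O(n^2/\log n)$ follows from the work of Fiorini et al. on edge polytopes [9]. Nobili and Sassano [13, 14] gave fast algorithms, though not formulations, for two subclasses of the distance claw-free graphs. We know of no published formulation of subcubic size for distance claw-free graphs, or even for claw-free graphs with $\alpha=3$.

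In this paper we reduce the size and enlarge the class. With logarithms to base two, put

$$h=\min\Big\{\,n+m,\ \ \frac{m}{\log n}+n^{3/2}\log n\Big\}. \tag{1}$$

We prove that every distance claw-free graph has a formulation of size $O(h)$ with coefficients $0,\pm1$ (Theorem 5.1). This is at most linear in the size of the graph, and it is always $O(n^2/\log n)$. For every claw-free graph of tree-independence number $k$ we obtain size $O(256^k n+h)$ (Theorem 5.4). Thus, for claw-free graphs, $k$ no longer appears in the exponent of $n$.

The dependence on $k$ must be exponential. Moreover, among formulations with polynomially bounded integer coefficients, the bound $O(h)$ is best possible for $m\ge n^{3/2}\log^2n$, and it is always within a factor $O(\log n)$ of best possible. Our bounds concern the size of the formulations, not the time needed to write them down.

Section 2 reduces distance claw-free graphs to rings of cliques and graphs of bounded stability number. Section 3 describes the dynamic programs that we use, and Section 4 constructs them for these two kinds of graph. The formulations and the lower bounds are in Section 5.

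## 2 The Structure of Distance Claw-Free Graphs

Write $N[v]$ for the set consisting of $v$ and its neighbours. Induced subgraphs of distance claw-free graphs are distance claw-free. So are all claw-free graphs with $\alpha\le3$, since $v$ can be added to any stable subset of $N_2(v)$. A *net* is a triangle with one pendant edge at each of its nodes.

**Theorem 2.1 (Pulleyblank, Shepherd [15])** *A claw-free graph with no induced net is distance claw-free. In a distance claw-free graph, every set $N_i(v)$ has stability number at most two.*

The *levels* from a set of nodes $X_1$ are the sets $X_i$ of nodes at distance $i-1$ from $X_1$.

**Lemma 2.2** *Let $X_1,\dots,X_p$ be the nonempty levels from $X_1$ in a distance claw-free graph. If $X_3$ is a clique, then so are $X_4,\dots,X_{p-2}$.*

**Proof:** Let $4\le i\le p-2$, and suppose that $X_{i-1}$ is a clique. Consider any nonadjacent $x,x'\in X_i$, and a neighbour $u\in X_{i-1}$ of $x$. Since $u$ has a neighbour in $X_{i-2}$, it is not adjacent to $x'$. So $N_2(u)$ contains $x'$, a node of $X_{i-3}$, and every neighbour $y\in X_{i+1}$ of $x$. Hence every such $y$ is also adjacent to $x'$, and therefore has no neighbour in $X_{i+2}$.

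Now take $y\in X_{i+1}$ with a neighbour in $X_{i+2}$, and let $x''\in X_i$ be adjacent to $y$. We have just shown that each neighbour of $y$ in $X_i$ is adjacent to the rest of $X_i$. So a nonadjacent pair $x,x'\in X_i$ would form, with $y$, a claw centred at $x''$. □

A *ring* is a graph whose nodes are partitioned into cliques $X_1,\dots,X_p$, $p\ge4$, so that edges between different cliques join only cyclically consecutive ones. Cliques may be empty, so a linear sequence of cliques also counts as a ring. A graph is obtained by *pasting* two induced subgraphs if it is their union and their common nodes form a clique.

The next result resembles the division of claw-free, net-free graphs into linear and circular ones by Brandstädt and Dragan [2].

**Theorem 2.3** *Every connected distance claw-free graph $G$ satisfies one of the following.*

*(i) $\alpha(G)\le31$.*

*(ii) $G$ is obtained by successively pasting five induced subgraphs, each of which is a ring or has $\alpha\le7$.*

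*(iii) $G$ has two induced subgraphs which are rings, and each stable set of $G$ lies in one of them.*

**Proof:** If the diameter is at most $15$, then Theorem 2.1 gives (i). Otherwise let $v_{-8},\dots,v_8$ be a shortest path, and write $N_i=N_i(v_0)$. For $2\le i\le8$ put $R_i=N_i\cap N[v_i]$ and $L_i=N_i\cap N[v_{-i}]$.

The distance from $v_i$ to $v_{-j}$ is at least four, so $R_i$ and $L_j$ are disjoint and no edge joins them. By Theorem 2.1, $N_i=L_i\cup R_i$ and both parts are cliques. Hence for $3\le i\le 8$ each node of $R_i$ has a neighbour in $R_{i-1}$. For $3\le i\le7$ all its neighbours lie in $R_{i-1}\cup R_i\cup R_{i+1}$.

Suppose first that $G-R_3$ and $G-L_3$ are both disconnected. Then $G-R_3$ has two components, one containing $R_2$ and $v_0$, and the other containing $R_4$. Let $X_1,\dots,X_p$ be the levels of the latter from $R_4$. Then $X_i\subseteq N_{i+3}$, and $X_i=R_{i+3}$ for $i\le5$. By Lemma 2.2, the sets $R_3,X_1,\dots,X_{p-2}$ form a ring. The set $X_{p-2}\cup X_{p-1}\cup X_p$ has stability number at most five. These two pieces, the two corresponding pieces for $L_3$, and $N_0\cup\dots\cup N_3$ give (ii).

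By symmetry we may now assume that $G-R_3$ is connected. Let $K$ be the set of nodes of $R_3$ with a neighbour in $R_4$. Then $G-K$ is connected. Let $X_1,X_2,\dots$ be its levels from $R_4$, so that again $X_i=R_{i+3}$ for $i\le5$. As $K$ has neighbours in $R_2$, there is a least $q>1$ such that $K$ has a neighbour in $X_q$. We have $q\ge6$. Let $Y$ be the set of neighbours of $K$ in $X_q$. For any $x\in Y$, choose a path $x,u,r$ with $u\in K$ and $r\in X_1$.

The levels of $G-X_2$ from $X_3$ begin with $X_3,\dots,X_q$. They continue with one containing $u$ and another containing $r$. So $X_1,\dots,X_q$ are cliques, by Lemma 2.2.

The set $N_2(x)$ contains $r$ and a node of $X_{q-2}$, and hence contains no node of $X_{q+1}\cup X_{q+2}$. Since $X_q$ is a clique, $x$ must be adjacent to all of $X_{q+1}$. It follows that $X_{q+2}=\emptyset$. Also $X_{q+1}$ is a clique, because $x$ has a neighbour in $X_{q-1}$.

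Thus each stable set misses $Y$ or $X_{q+1}$. Both $G-Y$ and $G-X_{q+1}$ are rings, and (iii) holds. □

## 3 Dynamic Programming Schemes

Let $\mathcal F,\mathcal F'$ be families of node sets, with every member of $\mathcal F$ disjoint from every member of $\mathcal F'$. Their *sum* is $\mathcal F\oplus\mathcal F'=\{S\cup S':S\in\mathcal F,\ S'\in\mathcal F'\}$.

A *scheme* is a sequence of families, called *lines*. Each line is $\emptyset$, $\{\emptyset\}$, a family $\{\{v\}\}$, or the union or sum of two earlier lines. We call it a scheme *for* its last line. If the last line is nonempty, then empty lines can be eliminated.

Reading union as maximum and sum as addition turns a scheme for $\mathcal S(G)$ into a dynamic program for the weighted stable set problem. The passage to a linear system is due to Martin, Rardin and Campbell [11]. We include the short proof.

**Lemma 3.1** *If $\mathcal S(G)$ has a scheme of length $s$, then $P(G)$ has an extended formulation of size $O(s)$ with coefficients $0,\pm1$.*

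**Proof:** Let the lines be $\mathcal F_1,\dots,\mathcal F_s$, all nonempty. Give line $j$ a variable $\mu_j$. A sum passes the amount $\mu_j$ to each of its two operands. A union passes them two nonnegative variables whose total is $\mu_j$. Require $\mu_j$ to equal a constant $d_j\ge0$ plus everything passed to line $j$. Let $x_v$ be the total of $\mu_j$ over the initial lines $\{\{v\}\}$.

The resulting set of vectors $x$ is the Minkowski sum $\sum_jd_j\operatorname{conv}(\mathcal F_j)$. This follows by induction on removing the last line, since sums of families correspond to Minkowski sums, and unions to convex combinations. Now take $d_s=1$ and all other $d_j=0$. □

To treat both terms of (1) at once, fix $n$ and let

$$(\beta,\gamma)=(1,1)\qquad\text{or}\qquad(\beta,\gamma)=\big(\lceil\tfrac12\log n\rceil,\ \sqrt n\log n\big).$$

All graphs below have at most $n$ nodes. The *budget* of a graph $F$ is

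$$b(F)=|E(F)|/\beta+\gamma|V(F)|.$$

The smaller of the two values of $b(G)$ is $O(h)$. For either choice, $2^\beta=O(\gamma)$, and

$$2^\beta N\log N=O(N^2/\beta+\gamma N)\qquad\text{for }2\le N\le n. \tag{2}$$

We need three operations on schemes. The first is Lupanov's tabulation method [10]. The third uses the reversal idea of Baur and Strassen [1].

**Lemma 3.2** *Suppose that a scheme has a line $\mathcal F_x$ for each $x\in X$, and that a set $X_y\subseteq X$ is given for each $y\in Y$. All the families $\bigcup_{x\in X_y}\mathcal F_x$ can be obtained with $O(|X||Y|/\beta+|Y|+2^\beta|X|)$ further lines.*

**Proof:** Divide $X$ into $\lceil|X|/\beta\rceil$ groups of size at most $\beta$. Form the union over every subset of every group, at one line each. Each $y$ then needs one line per group. □

**Lemma 3.3** *Suppose that $\mathcal F$ has a scheme of length $s$. Classify its members according to which of $r$ given sets they meet. Then some scheme of length $O(4^rs)$ has all $2^r$ classes as lines.*

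**Proof:** Classify every line in this way. Unions are formed class by class. For a sum, form the $4^r$ sums of one class from each operand, and collect them. □

**Lemma 3.4** *Let $F$ be obtained by pasting $F_1$ and $F_2$. If $\mathcal S(F_i)$ has a scheme of length $s_i$ for $i=1,2$, then $\mathcal S(F)$ has one of length $O(s_1+s_2)$.*

**Proof:** Let $Q$ be the common clique, and take the scheme for $\mathcal S(F_i)$, without empty lines. For each line $\mathcal F$, let $\mathcal F^0$ consist of its members which miss $Q$. These families are obtained by replacing $\{\{v\}\}$ by $\emptyset$ for $v\in Q$. Working backwards, define $\mathcal F^*$ as the union of:

- $\{\emptyset\}$, if $\mathcal F$ is the last line;
- $\mathcal G^*$, for each later line $\mathcal G$ formed as $\mathcal F\cup\mathcal F'$;
- $\mathcal G^*\oplus(\mathcal F')^0$, for each later line $\mathcal G$ formed as $\mathcal F\oplus\mathcal F'$.

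This takes $O(s_i)$ lines. The members of $\mathcal F^*$ are the sets missing $Q$ which the scheme can add to a member of $\mathcal F$ on the way to the last line.

A stable set has at most one node in $Q$. So for $v\in Q$, the union of $\mathcal F^*$ over the initial lines $\{\{v\}\}$ is
$$\mathcal R_i(v)=\{S\setminus\{v\}:v\in S\in\mathcal S(F_i)\}.$$
Finally, $\mathcal S(F)$ is the union of $\mathcal S(F_1)^0\oplus\mathcal S(F_2)^0$ and the families $\{\{v\}\}\oplus\mathcal R_1(v)\oplus\mathcal R_2(v)$ for $v\in Q$. □

## 4 Schemes for the Pieces

A *transversal* of a list of disjoint node sets is a stable set consisting of one node from each. For a node set $W$, we write $\mathcal S(W)$ for the family of its stable subsets.

### 4.1 Rings

The blocks in the next proof are homogeneous pairs of cliques, a standard tool for claw-free graphs (see [3, 14]). We process each block once and use the result in many short computations.

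**Theorem 4.1** *If $F$ is a claw-free ring, then $\mathcal S(F)$ has a scheme of length $O(b(F))$.*

**Proof:** Let $F$ have $N$ nodes and cliques $X_1,\dots,X_p$, with indices modulo $p$. No edge joins $X_{i-1}$ to $X_{i+1}$, so claw-freeness gives:

(3) If $x,x'\in X_i$ and some node in one of $X_{i-1},X_{i+1}$ is adjacent to $x$ but not to $x'$, then every neighbour of $x$ in the other is adjacent to $x'$.

*Blocks.* Define a digraph $D_i$ on $X_i\cup X_{i+1}$. For $x\in X_i$ and $y\in X_{i+1}$, it has the arc $y\to x$ if $xy$ is an edge, and the arc $x\to y$ otherwise. Order its strong components so that arcs between them go forward. A component with more than one node is a *block*. Its *sides* are its parts $P\subseteq X_i$ and $Q\subseteq X_{i+1}$. We claim:

(4) A node outside a block is adjacent to all or none of each side, and distinct blocks are disjoint.

For nodes of $X_i\cup X_{i+1}$, the first assertion follows from the ordering. If $x'\to y\to x$ with $x,x'\in P$, then by (3) each neighbour of $x$ in $X_{i-1}$ is adjacent to $x'$. By strong connectivity, all nodes of $P$ have the same neighbours in $X_{i-1}$. The same argument applies to $Q$ and $X_{i+2}$.

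If $P$ met a block of $D_{i-1}$, it would therefore lie entirely in that block. Its nodes would then have the same neighbours in $Q$, contradicting strong connectivity. This proves (4).

For each block $B$, form the family $\mathcal P(B)$ of its nonadjacent pairs by Lemma 3.2. The sides are disjoint cliques, so this takes $O(b(F))$ lines in all.

*Open sets.* Call a node set $W$ *open* if it has the following two properties:

- $W$ contains every block both of whose sides it meets;
- for some $j$, no edge joins $W\cap X_j$ to $W\cap X_{j+1}$.

(5) If $W$ is open, then $\mathcal S(W)$ can be obtained with $O(|W|+1)$ further lines.

To prove this, renumber so that $j=p$. For $i<p$, place the components of $D_i$, in order, at distinct points of the real interval $(i,i+1)$. Give $v\in X_i$ the closed interval from its component in $D_{i-1}$ to its component in $D_i$. For $i=1$ the interval starts at $1$, and for $i=p$ it ends at $p$.

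On $W$, these intervals represent the graph obtained by making each block of $D_1,\dots,D_{p-1}$ a clique. By (4), the nodes in one side of such a block have the same closed neighbourhood in this graph. We may therefore give them a common interval.

An *item* is either a node $v\in W$, with family $\{\{v\}\}$, or a block $B\subseteq W$, with family $\mathcal P(B)$. A block receives the union of the intervals of its sides. The stable subsets of $W$ are exactly the sets obtained by choosing items with disjoint intervals, and one member from each of their families.

Sort the items by right endpoint, and let $\mathcal I_t$ be the family of item $t$. Let $t'$ be the number of items which end before item $t$ begins. The recurrence
$$\mathcal D_0=\{\emptyset\},\qquad \mathcal D_t=\mathcal D_{t-1}\cup(\mathcal D_{t'}\oplus\mathcal I_t)$$
proves (5).

*First construction.* Let $X_1$ be a smallest of the cliques, and let $\delta=|X_1|$. By (4), the sets $V(F)\setminus X_1$ and $V(F)\setminus N[u]$, $u\in X_1$, are open. Splitting according to the node used in $X_1$, we obtain $\mathcal S(F)$ with $O((\delta+1)N)$ further lines. This is $O(N+|E(F)|)$, which settles the case $(\beta,\gamma)=(1,1)$. It also settles the case $\delta=0$.

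*Second construction.* Let $\delta\ge1$. Stable sets which miss some $X_i$ are obtained from $p$ open sets, so it remains to obtain the transversals.

We label the nodes. For $x\in X_1$, let $f(x)$ be the number of nodes of $X_2$ whose components in $D_1$ come no later than that of $x$. For $y\in X_{i+1}$, $1\le i<p$, let $f(y)$ be the least label of a neighbour of $y$ in $X_i$, or $N+1$ if there is none. Then:

(6) If $x,x'\in X_i$ and $f(x)<f(x')$, then every neighbour of $x$ in $X_{i+1}$ is adjacent to $x'$.

For $i=1$ this follows from the ordering. For $i>1$, the neighbour from which $x$ takes its label is not adjacent to $x'$, so (3) applies.

Let $i<p$, $x\in X_i$ and $y\in X_{i+1}$. If $x,y$ are adjacent, then $f(y)\le f(x)$. If they are not, then $f(x)\le f(y)$ by (6). Thus labels do not decrease along arcs of $D_i$, and $f$ is constant on each of its blocks.

For a block of $D_p$, the label is constant on the side in $X_p$ by (6) and strong connectivity. The nodes of the side in $X_1$ lie in no block of $D_1$ and have the same neighbours in $X_2$, so they too have equal labels. Hence $f$ is constant on every side of every block.

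A transversal $x_1,\dots,x_p$ satisfies $f(x_1)\le\dots\le f(x_p)$. Bisect the range $\{0,\dots,N+1\}$ repeatedly. For each interval $I$ which is bisected, with lower half $I'$ and upper half $I''$, and each $i<p$, put
$$W(I,i)=\{v\in X_1\cup\dots\cup X_i:f(v)\in I'\}\ \cup\ \{v\in X_{i+1}\cup\dots\cup X_p:f(v)\in I''\}.$$
This set splits no side and has no edge between $X_i$ and $X_{i+1}$, so it is open. Every transversal with unequal labels lies in one of these sets. There are $O(pN)$ of them, with total size $O(pN\log N)$.

Now suppose that all labels of the transversal are equal. Then $x_2$ has a neighbour in $X_1$ with label $f(x_1)$, so its component in $D_1$ comes no later than that of $x_1$. Since $x_1\to x_2$ is an arc, the two nodes lie in one block $B$.

Let $W_B$ consist of the nodes outside $B$ which have the label of $B$ and no neighbour in $B$. This set is open, by (4). The transversal belongs to $\mathcal P(B)\oplus\mathcal S(W_B)$, all of whose members are stable. Different blocks of $D_1$ have different labels, so the sets $W_B$ are disjoint.

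By (5), the second construction takes $O(pN\log N)$ further lines. Since $p\delta\le N$, the shorter of the two constructions takes $O(N\sqrt{N\log N})$ lines. For the second choice of $(\beta,\gamma)$ this is $O(\gamma N)$. □

### 4.2 Three Cliques

We classify nodes by their neighbours in a fixed stable set, as do Minty [12] and Nobili and Sassano [13]. Let $T$ be a stable set in a claw-free graph, and put $T(v)=T\cap N[v]$. Then $|T(v)|\le2$. Call $v$ *free* if $|T(v)|=1$ and *bound* if $|T(v)|=2$. Claw-freeness gives two more facts.

(7) If $u$ is bound and $T(u)\cap T(v)=\emptyset$, then $u$ and $v$ are nonadjacent.

(8) If $S$ is stable, then each $a\in T$ belongs to $T(v)$ for at most two nodes $v\in S$.

**Lemma 4.2** *Let $I\subseteq T$ have bounded size. For $a\in I$, let $Y_a$ be a clique of nodes with $T(v)=\{a\}$, and let these cliques have $N\ge1$ nodes in all. Suppose that a scheme has a line $\mathcal F_v$ for each such node, and that members of lines belonging to different cliques are disjoint. Then the union of $\bigoplus_{v\in S}\mathcal F_v$ over all transversals $S$ of the cliques can be obtained with $O(N^2/\beta+2^\beta N)$ further lines.*

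**Proof:** Let $\Gamma$ be the graph on these $N$ nodes formed by the edges between different cliques. If a node of $Y_a$ has neighbours $y,z$ in two different other cliques, then $y$ and $z$ are adjacent. Otherwise they would form a claw with $a$.

We claim that a component of $\Gamma$ which meets three of the cliques is itself a clique of the original graph. By connectivity, some node of the component has neighbours in two other cliques, so the component contains a triangle of $\Gamma$. Extend this triangle to a maximal clique $C$ within the component.

Suppose that $v\notin C$ is joined in $\Gamma$ to $y\in C$. Then $v$ is adjacent to every $z\in C$ outside the cliques of $v$ and $y$, and there is such a $z$. Using $z$ in place of $y$, we see that $v$ is also adjacent to the nodes of $C$ in the clique of $y$. So $v$ is adjacent to all of $C$, a contradiction. This proves the claim.

Thus a stable set has at most one node in each component, unless the component meets exactly two cliques. For each component $C$ and each $J\subseteq I$, form the union of $\bigoplus_{v\in S}\mathcal F_v$ over the stable sets $S\subseteq C$ which meet exactly the cliques indexed by $J$. By Lemma 3.2 this takes $O(|C|^2/\beta+2^\beta|C|)$ lines.

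Now combine the components one at a time, keeping one family for each $J$ and summing only families with disjoint index sets. This takes $O(1)$ lines per component. □

**Theorem 4.3** *Let a claw-free graph on $N\ge3$ nodes be partitioned into cliques $X_1,X_2,X_3$. The family of their transversals has a scheme of length $O(N^2/\beta+\gamma N)$.*

**Proof:** Indices are modulo three. Call a node set *trim* if it is a union of transversals. We may assume that the whole node set is trim. Write
$$\mathcal L(v,Y)=\{\{u\}:u\in Y\setminus N[v]\}.$$
For a nonempty trim set $Z$, put $Z_i=Z\cap X_i$. We construct recursively the family of transversals in $Z$, together with the *lists* $\mathcal L(v,Z_i)$ for all $v\in Z$ and all $i$.

Take a transversal $T=\{t_1,t_2,t_3\}$ with $t_i\in Z_i$. Give $v\in Z_i$ the sign $-$, $0$ or $+$ according as $T(v)$ is $\{t_{i-1},t_i\}$, $\{t_i\}$ or $\{t_i,t_{i+1}\}$. We first show that $T$ can be chosen so that:

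(9) For each of the signs $+$ and $-$, there is an $i$ such that at most three quarters of $Z_i$ has that sign.

Call $v\in Z_i$ *backward* if it is adjacent to more than three quarters of $Z_{i-1}$ and to less than one quarter of $Z_{i+1}$. Define *forward* symmetrically. If $T$ fails (9), then its nodes are all backward or all forward. So if every $T$ fails, then every node of the trim set $Z$ is of one of these kinds.

In that case, for some $i$, one kind accounts for at least half of both $Z_i$ and $Z_{i+1}$. By symmetry, say that it is the backward kind. Each backward node of $Z_{i+1}$ is adjacent to more than half of the backward nodes of $Z_i$. Each backward node of $Z_i$ is adjacent to less than half of those of $Z_{i+1}$. Counting the edges between them gives a contradiction. So we may fix $T$ satisfying (9).

Let $Z^+$ be the union of the transversals in $Z$ whose signs are all $+$, and define $Z^-$ similarly. These sets are trim and disjoint. Apply the construction to each of them which is nonempty. Call a pair of nodes of $Z$ *separated at* $Z$ unless both lie in $Z^+$ or both lie in $Z^-$. Let $q$ be the number of such pairs. We complete the construction for $Z$ with

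$$O(q/\beta+2^\beta|Z|) \tag{10}$$

further lines.

The three cliques and the three signs divide $Z$ into nine *cells*. Split each cell into its part inside $Z^+\cup Z^-$ and its part outside. For any two parts $Y',Y$ we need $\mathcal L(v,Y)$ for all $v\in Y'$. If both parts lie in $Z^+$, or both in $Z^-$, then the recursion has supplied these families. Otherwise all pairs of distinct nodes from $Y'$ and $Y$ are separated, and Lemma 3.2 supplies the families within (10). Taking unions gives $\mathcal L(v,Y)$ whenever $Y$ is a cell or a set $Z_i$.

Now consider the transversals with signs $\sigma_1,\sigma_2,\sigma_3$. If all signs are $+$, or all are $-$, then they come from the recursion. If all are $0$, then Lemma 4.2 gives them within (10), since any two nodes of sign $0$ are separated.

In the remaining cases $\sigma_i<\sigma_{i+1}$ for some $i$, in the order $-<0<+$. The pair $(-,+)$ cannot occur, because $t_{i+2}$ would belong to $T(v)$ for all three nodes, contrary to (8). For $(-,0)$ and $(0,+)$, no edge joins the two cells $Y_i,Y_{i+1}$ concerned, by (7). The required family is then the union of
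$$\{\{v\}\}\oplus\mathcal L(v,Y_i)\oplus\mathcal L(v,Y_{i+1})$$
over the nodes $v$ of the third cell. This takes $O(|Z|)$ lines, and (10) follows.

By (9), the product $|Z_1||Z_2||Z_3|$ falls by at least a quarter at each step, so the recursion has depth $O(\log N)$. The sets at any one depth are disjoint, and each pair of nodes is separated at most once. Summing (10) gives $O(N^2/\beta+2^\beta N\log N)$, and (2) completes the proof. □

### 4.3 Bounded Stability Number

**Theorem 4.4** *Fix an integer $c$. If $F$ is claw-free and $\alpha(F)\le c$, then $\mathcal S(F)$ has a scheme of length $O(b(F))$, where the constant depends on $c$.*

**Proof:** Let $F$ have $N$ nodes. Turán's theorem gives $N^2=O(N+|E(F)|)$, so a length of $O(N^2/\beta+\gamma N)$ suffices.

Let $T$ be a stable set of maximum size. Every node is free or bound. A *class* consists of all nodes with a given value of $T(v)$. Each free class is a clique, since otherwise $T$ could be enlarged. The *type* of a stable set $S$ is the multiset $\{T(v):v\in S\}$. There are boundedly many types, so it is enough to treat one.

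Take a stable set $S$ of this type, and join $u,v\in S$ when $T(u)$ meets $T(v)$. By (8), the components of this auxiliary graph are paths and cycles, and free nodes have degree at most one. No path with $r\ge2$ nodes has two free ends. Its sets $T(v)$ would cover only $r-1$ nodes of $T$, and an exchange would enlarge $T$.

Regard the nodes of $S$ as positions, each to be filled from its own class. By (7), a filling is a stable set of the given type exactly when:

- positions joined in the auxiliary graph receive distinct nonadjacent nodes; and
- the free positions receive pairwise nonadjacent nodes.

For a path, work from one end to the other, finishing at the free position if there is one. At each position, and for each node $v$ of its class, form the family of valid partial fillings which end with $v$. Each step is one application of Lemma 3.2, followed by a sum with $\{\{v\}\}$. For a path with no free position, take the union of the final families. The paths with a free position are combined by Lemma 4.2.

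A cycle of length $\ell\ge3$ has classes $C_1,\dots,C_\ell$, where $C_i$ corresponds to $\{a_i,a_{i+1}\}$ and $a_1,\dots,a_\ell\in T$ are distinct. Fix $y\in C_{i+1}$. Its neighbours in $C_i$ form a clique, since otherwise $y$ would centre a claw containing $a_{i+2}$. Its non-neighbours in $C_i$ form a clique, since otherwise $a_{i+1}$ would centre a claw.

Thus each $C_i$ splits into two cliques. We need the transversals for each of the $2^\ell$ choices of one clique per class. For $\ell=3$, use Theorem 4.3. For $\ell\ge4$ the chosen cliques form a ring, by (7), and we use Theorem 4.1 and Lemma 3.3.

The sum of the families obtained for the paths and the cycles is the family of all stable sets of the given type. □

## 5 The Extended Formulations

### 5.1 Distance Claw-Free Graphs

**Theorem 5.1** *If $G$ is distance claw-free, then $\mathcal S(G)$ has a scheme of length $O(b(G))$. Hence $P(G)$ has an extended formulation of size $O(h)$ with coefficients $0,\pm1$.*

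**Proof:** Budgets add over components, so we may assume that $G$ is connected. Theorems 4.1 and 4.4 apply to the at most five graphs supplied by Theorem 2.3. In case (ii), combine them by four applications of Lemma 3.4. In case (iii), take a union. Finally, choose the better pair $(\beta,\gamma)$ and apply Lemma 3.1. □

### 5.2 General Claw-Free Graphs

A *strip* is a graph with one or two designated cliques, called its *ends*. Take node-disjoint strips and partition their ends into groups. The *composition* of the strips is obtained from their disjoint union by making the union of each group of ends a clique. We use the following weak form of the decomposition theorem in [7].

**Theorem 5.2 (Faenza, Oriolo, Stauffer [7])** *A connected claw-free graph is net-free, or has $\alpha\le3$, or is a composition of claw-free strips each of which is net-free or has $\alpha\le3$.*

By Section 2, all the graphs and strips named in these alternatives are distance claw-free. To control the way in which the strips are joined, we use one more result.

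**Theorem 5.3 (Seymour, Thomas [17])** *Let $H$ have treewidth at least $w$. Then one can choose a component $C(Y)$ of $H-Y$ for every set $Y$ of at most $w$ nodes, so that $C(Y')\subseteq C(Y)$ whenever $Y\subseteq Y'$.*

The treewidth bound in the next proof parallels a result of Dallard et al. [4] on the tree-independence number of line graphs.

**Theorem 5.4** *If $G$ is claw-free and has tree-independence number $k$, then $\mathcal S(G)$ has a scheme of length $O(256^kn+h)$. Hence $P(G)$ has an extended formulation of size $O(256^kn+h)$ with coefficients $0,\pm1$.*

**Proof:** We prove the bound $O(256^k|V|+b(G))$, which adds over components. By Theorems 5.1 and 5.2, we may assume that $G$ is a composition of distance claw-free strips. Replacing strips by their components, and discarding empty ends, we may also assume that each strip is connected.

Let $K_a$ be the clique formed from group $a$. For a strip $e$, let $I(e)$ be the set of groups containing an end of $e$, so that $|I(e)|\le2$. A set is stable in $G$ exactly when it is stable in each strip and has at most one node in each $K_a$. Call $e$ a *link* if $|I(e)|=2$. Let $H$ be the graph on the groups whose edges are the sets $I(e)$ for the links $e$.

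We claim that $H$ has treewidth at most $4k$. Take a tree decomposition of $G$ whose bags $B_t$ have stability number at most $k$. Among the links meeting $B_t$, choose a maximal collection with pairwise disjoint sets $I(e)$. No edge joins two of these links, so there are at most $k$ of them. Let $Y_t$ be the union of their sets $I(e)$. Then $|Y_t|\le2k$, and $Y_t$ meets $I(e)$ for every link $e$ meeting $B_t$.

Suppose that the claim fails, and apply Theorem 5.3 with $w=4k+1$. If $|Y|\le4k$, then $C(Y)$ has at least two nodes, since a single node could be added to $Y$. So the links with $I(e)\subseteq C(Y)$ together form a nonempty connected set $U(Y)$ in $G$.

The set $U(Y_t)$ misses $B_t$. Hence all bags which meet it lie in one branch of the tree at $t$. Let $t$ point to its neighbour in that branch. Some two adjacent tree nodes $t,t'$ point to each other, and then $U(Y_t)$ and $U(Y_{t'})$ are disjoint. But both contain $U(Y_t\cup Y_{t'})$, a contradiction. This proves the claim.

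For a strip $e$ and $J\subseteq I(e)$, consider the stable sets of $e$ which have exactly one node in $K_a$ for $a\in J$, and none for $a\notin J$. These families are obtained from Theorem 5.1 and Lemma 3.3. For a strip with ends $A,A'$, classify by the cliques $A\setminus A'$, $A\cap A'$ and $A'\setminus A$. For a strip with one end, classify by that end. The strips are disjoint subgraphs of $G$, so this takes $O(b(G))$ lines in all.

Now take a rooted tree decomposition of $H$ of width at most $4k$ with $O(|V|)$ tree nodes. We may arrange that each internal node has two children, and that each strip $e$ has its own leaf, with bag $I(e)$.

For a tree node $t$ with bag $A_t$, and $J\subseteq A_t$, let $\mathcal F(t,J)$ be the family of stable sets of $G$ which lie in the strips below $t$ and, among the cliques $K_a$ with $a\in A_t$, meet exactly those with $a\in J$. At the leaves of the strips these families have just been formed. At other leaves they are trivial. If $t$ has children $t',t''$, then
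$$\mathcal F(t,J)=\bigcup\ \mathcal F(t',J')\oplus\mathcal F(t'',J''),$$
where the union is over disjoint $J',J''$ with $(J'\cup J'')\cap A_t=J$. Indeed, a group used below both children lies in both of their bags, and a group of $A_t$ used below a child lies in that child's bag.

Each tree node takes $O(4^{4k+1})$ lines. The union of the families at the root is $\mathcal S(G)$, and Lemma 3.1 gives the formulation. □

Suppose in particular that $G$ is connected and claw-free, and that for some $z$ all sets $N_i(z)$ have stability number at most a constant $k$. The bags $N_i(z)\cup N_{i+1}(z)$ show that the tree-independence number is at most $2k$. So the size $n^{O(k)}$ obtained in [15] drops to $O(h)$. Theorem 5.4 also gives polynomial size for claw-free graphs of tree-independence number $O(\log n)$.

### 5.3 On Lower Bounds

The line graph of $K_{2k}$ is claw-free and has stability number $k$, so its tree-independence number is at most $k$. Its stable set polytope has the perfect matching polytope of $K_{2k}$ as a face. Rothvoss [16] proved that every extended formulation of that polytope has $2^{\Omega(k)}$ inequalities. So the dependence on $k$ in Theorem 5.4 must be exponential.

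For the term $h$ we use a counting argument.

**Theorem 5.5** *Fix $c>0$, and let $d$ be an integer with $2\le d\le n/2$. There is a distance claw-free graph $G$ with $n$ nodes and $m=\Theta(nd)$ edges for which the following holds. Every extended formulation of $P(G)$ whose coefficients and right-hand sides are integers of absolute value at most $n^c$ has size $\Omega(m/\log n)$.*

**Proof:** On $n$ labelled nodes, fix $\lfloor n/(2d)\rfloor$ pairs of cliques of size $d$, all disjoint, and leave the other nodes isolated. Insert an arbitrary set of edges between the two cliques of each pair. Every component has $\alpha\le2$, so each resulting graph is distance claw-free. Each has $\Theta(nd)$ edges.

There are at least $2^{nd/4}$ such graphs, and their polytopes are distinct. For $n\le s\le n^2$, a system of the stated kind and of size at most $s$ can be described with $O(s\log n)$ bits. Hence some graph requires $s=\Omega(nd/\log n)$. □

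When $m\ge n^{3/2}\log^2n$ we have $h=O(m/\log n)$, so Theorems 5.1 and 5.5 match. In particular, for formulations with polynomially bounded integer data, the worst-case size over distance claw-free graphs on $n$ nodes is $\Theta(n^2/\log n)$. Theorem 5.5 concerns the size as we have defined it, and does not bound the number of inequalities alone.
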